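\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\title{A Short Proof of Negative Imaginary State Feedback Equivalence
for a Class of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonlinear systems in a normal form of relative degree at most two
whose internal dynamics are $\dot z=A_{11}z+\varphi(y)$, with $\varphi$ of
class $C^1$ and $\varphi(0)=0$. For nonsingular $A_{11}$, Shi, Petersen and
Vladimirov showed that state feedback can make such a system negative imaginary
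(NI), or output strictly negative imaginary (OSNI), with a positive definite
storage function exactly when $A_{11}$ is Lyapunov stable. We give a simpler
proof. The storage function is built from the velocity $\dot z$, as in
Krasovskii's method, and is differentiated once along the open-loop system. The
feedback law is then read off from the derivative, so no shifted coordinate or
closed-loop calculation is needed. The method also covers $C^1$ internal
dynamics $\dot z=q(z,y)$ that are nonexpansive in $z$ in a fixed quadratic norm
and for which $q(z,0)$ vanishes exactly at $z=0$. For singular $A_{11}$, we
show that the criterion gains one condition: $\varphi(y)$ must lie in the range
of $A_{11}$ for all small $y$.
\end{abstract}

\noindent\textit{Keywords:} nonlinear negative imaginary systems, state
feedback equivalence, Krasovskii's method.

\section{INTRODUCTION}

Negative imaginary (NI) systems theory began with the work of Lanzon and
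Petersen \cite{LP08,PL10} on flexible structures with force inputs and position
outputs. In its nonlinear version \cite{GMP18,SPV-consensus}, the energy stored
in a system may grow no faster than $u^T\dot y$, where $u$ is the input and $y$
is the output. An output strictly negative imaginary (OSNI) system also
dissipates a multiple of $\|\dot y\|^2$.

It is natural to ask which systems can be given these properties by state
feedback. For passivity, under regularity assumptions, the answer is relative
degree one together with weakly minimum phase zero dynamics \cite{BIW91}. The
NI property also admits outputs of relative degree two. Shi, Petersen and
Vladimirov treated linear systems in \cite{SPV-cdc,SPV-linear}, and nonlinear
systems with positive semidefinite storage functions in \cite{SPV-making}. In
\cite{SPV} they required a positive definite storage function and considered a
normal form with internal dynamics $\dot z=A_{11}z+\varphi(y)$, where $A_{11}$
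is nonsingular. Their main theorem says that a suitable feedback exists if and
only if $A_{11}$ is Lyapunov stable.

The proof in \cite{SPV} is the only one of that theorem known to us. Most of it
concerns sufficiency. It centres $z$ at the equilibrium
$-A_{11}^{-1}\varphi(y)$ and carries a Lyapunov inequality over to the shifted
variable. It then proposes a feedback law for each of the two groups of inputs,
forms the closed-loop system, and checks the dissipation inequality by
substitution and cancellation.

This paper replaces these steps by two observations. First, the velocity
$w=\dot z$ satisfies $\dot w=A_{11}w+\varphi'(y)\dot y$, so it is already
driven by the signal $\dot y$ that appears in the NI supply rate. Second, once
the open-loop derivative of a storage function is bounded by a multiple of
$\dot y$, the new input $v$ can be \emph{defined} by calling the multiplier
$v-\dot y$. The OSNI inequality then holds by definition, and all that remains
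is to see that $v-u$ depends only on the state.

Measuring the velocity in a Lyapunov function is Krasovskii's method (see
\cite{Khalil}). Its use in storage functions is developed by Kosaraju, Kawano
and Scherpen \cite{KKS19,KKS}. The closest calculation is
\cite[Theorem~3.1 and Corollary~3.2]{KKS}, where storage functions of the type
used here show passivity of a plant preceded by a second order or a first order
controller. These two cases correspond to all outputs having relative degree
two and all having relative degree one. Absorbing the gradient of a function of
$y$ into the input of an NI system appears in \cite[Theorem~1]{SM26}. Our
necessity argument is the zero dynamics argument of \cite{BIW91,SPV}. What we
add is the reduction of sufficiency, for mixed relative degree, to a single
identity, along with two extensions that follow from it. No result of these
papers is used in the proofs.

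Section~\ref{sec:pre} collects the definitions and a textbook fact about
matrices. Section~\ref{sec:main} proves the theorem of \cite{SPV}.
Section~\ref{sec:ext}, which that proof does not need, contains the extensions.
Section~\ref{sec:example} works through an example, and
Section~\ref{sec:conclusion} concludes.

\medskip
Notation: $A^T$, $A^*$ and $\im A$ are the transpose, conjugate transpose and
range of a matrix $A$. We write $\|\cdot\|$ for the Euclidean norm and its
induced matrix norm, and $\varphi'$ for the Jacobian of $\varphi$. A function
is positive definite if it is zero at the origin and positive elsewhere.

\section{PRELIMINARIES}\label{sec:pre}

We work with systems
\begin{equation}\label{eq:general}
\dot x=f(x,u),\qquad y=h(x),
\end{equation}
where $x\in\mathbb R^n$, $u,y\in\mathbb R^p$ and $h$ is of class $C^1$.

\begin{definition}[Nonlinear NI and OSNI systems \cite{GMP18,SPV-consensus}]
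Suppose that a positive semidefinite $C^1$ function $V$ and a constant
$\epsilon\ge0$ satisfy
\begin{equation}\label{eq:NI}
\dot V\le u^T\dot y-\epsilon\|\dot y\|^2
\end{equation}
along all solutions of \eqref{eq:general}. Then the system is \emph{nonlinear
NI} with storage function $V$. It is \emph{nonlinear OSNI} if $\epsilon$ can be
taken positive.
\end{definition}

\begin{definition}[Lyapunov stability]
A square matrix is \emph{Lyapunov stable} if none of its eigenvalues has
positive real part and those with zero real part are semisimple.
\end{definition}

The next lemma is classical (see \cite{Khalil}). The proof in \cite{SPV} also
relies on both directions of this characterization by Lyapunov functions. We
prove it only to keep the paper self-contained.

\begin{lemma}\label{lem:lyap}
Let $A$ be a real square matrix.
\begin{enumerate}
\item[(a)] If $A$ is Lyapunov stable, there is a real matrix $P=P^T>0$ with
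$z^TPAz\le0$ for all real $z$.
\item[(b)] If a continuous positive definite function $S$ is nonincreasing
along all solutions of $\dot z=Az$, then $A$ is Lyapunov stable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the complex Jordan form of $A$, a block of size greater than one has an
eigenvalue with negative real part. After rescaling the basis, we therefore have
$TAT^{-1}=J$ with blocks $\mu I+(\re\mu)N$, where $N$ is the nilpotent shift
($N=0$ for size one). Since $\re\mu\le0$ and $\|N\|\le1$, we have
$\re(\zeta^*J\zeta)\le0$ for all $\zeta$. Take $P=\re(T^*T)$, entrywise. For
real $z$, we get $z^TPz=\|Tz\|^2$ and $z^TPAz=\re\big((Tz)^*J(Tz)\big)\le0$.

(b) Choose $\delta\in(0,1)$ such that $S(z)<\min_{\|\zeta\|=1}S(\zeta)$ for
$\|z\|\le\delta$. Solutions starting in this ball never reach the unit sphere,
so $\|e^{At}\|\le1/\delta$ for $t\ge0$. This excludes eigenvalues with positive
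real part and nontrivial Jordan blocks on the imaginary axis.
\end{proof}

\section{State Feedback Equivalence via the Internal Velocity}\label{sec:main}

The normal form studied in \cite{SPV} is
\begin{subequations}\label{eq:plant}
\begin{gather}
\dot z=A_{11}z+\varphi(y),\label{eq:internal}\\
\dot\xi_1=u_1,\qquad \dot\xi_2=\xi_3,\qquad \dot\xi_3=u_2,\qquad
y=\col{\xi_1}{\xi_2},\qquad u=\col{u_1}{u_2}.\label{eq:external}
\end{gather}
\end{subequations}
Its state is $x=(z,\xi)$ with $\xi=(\xi_1,\xi_2,\xi_3)$, where
$z\in\mathbb R^m$, $\xi_1\in\mathbb R^{p_1}$, $\xi_2,\xi_3\in\mathbb R^{p_2}$
and $p_1+p_2=p$. Throughout, $\varphi$ is of class $C^1$ and $\varphi(0)=0$.
(In \cite{SPV}, this function is written $p(y)$.)

\begin{definition}[\cite{SPV}]\label{def:equiv}
A system \eqref{eq:general} is \emph{state feedback equivalent to a nonlinear
NI (OSNI) system with a positive definite storage function} if some law
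$u=k(x)+v$ makes it nonlinear NI (OSNI) from $v$ to $y$ with such a storage
function.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{SPV}}]\label{thm:main}
Let $\det A_{11}\ne0$. Lyapunov stability of $A_{11}$ is necessary and
sufficient for \eqref{eq:plant} to be state feedback equivalent to a nonlinear
NI (OSNI) system with a positive definite storage function.
\end{theorem}

Since OSNI implies NI, we prove sufficiency for OSNI and necessity for NI.

\begin{proof}
\textbf{Sufficiency.} Take $P$ from Lemma~\ref{lem:lyap}(a), let
$w=A_{11}z+\varphi(y)$ be the velocity of $z$, and put
\begin{equation}\label{eq:V}
V=\tfrac12\big(w^TPw+\|y\|^2+\|\xi_3\|^2\big).
\end{equation}
This $C^1$ function is positive definite, because $V=0$ means $\xi=0$ and
$A_{11}z=0$. Since $\dot w=A_{11}w+\varphi'(y)\dot y$, for any input $u$ we
have
\begin{equation}\label{eq:identity}
\dot V=w^TPA_{11}w+\dot y^T\left(\varphi'(y)^TPw+y+\col{0}{u_2}\right).
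\end{equation}
Define $v$ by setting the expression in parentheses equal to $v-\dot y$. Then
$\dot V\le v^T\dot y-\|\dot y\|^2$, which is the OSNI inequality. As
$\dot y=[u_1^T\ \ \xi_3^T]^T$, the definition of $v$ reads
\begin{equation}\label{eq:feedback}
u=v-\varphi'(y)^TPw-y-\col{0}{\xi_3},
\end{equation}
which has the form $u=k(x)+v$.

\textbf{Necessity.} Let $u=k(x)+v$ make the system NI with a positive definite
storage function $V$. Every curve $x(t)=(e^{A_{11}t}z_0,0)$ solves
\eqref{eq:plant} with $u=0$, that is, with $v=-k(x)$. Along it $\dot y=0$, so
$\dot V\le0$. Apply Lemma~\ref{lem:lyap}(b) to $S(z)=V(z,0)$.
\end{proof}

\begin{remark}
The identity \eqref{eq:identity} does the work of the shifted variable, the
transferred Lyapunov inequality, the closed-loop model and the closed-loop
calculation in \cite{SPV}. The feedback law is never substituted into the
system, so there are no cross terms to cancel. The matrix $A_{11}$ is never
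inverted, and its nonsingularity is used only to make $V$ definite.
\end{remark}

\begin{remark}
The simplification lies in the argument, and the controller
\eqref{eq:feedback} belongs to the family found in \cite{SPV}. In the notation
of that paper, it corresponds to
$V_1(\alpha)=\frac12\alpha^TA_{11}^TPA_{11}\alpha$, $V_2(y)=\frac12\|y\|^2$ and
$\lambda=1$. Some overlap of this kind is unavoidable. For
$A_{11}=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $u=0$ and
$\xi_3=0$, the output is constant and $z$ runs periodically around a circle on
which $\|w\|$ is constant. A storage function cannot increase along this
motion, so it is constant on the circle. On the set $\xi_3=0$, every storage
function for this plant, under any feedback, is thus a function of $\|w\|$ and
$y$.
\end{remark}

\begin{remark}
We do not reprove the application to robust stabilization in
\cite[Theorem~2]{SPV}, which needs a further hypothesis. Take $A_{11}$ as in the
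previous remark, $\varphi=0$, $V_1(\alpha)=\|\alpha\|^2$ and $V_2(y)=\|y\|^2$.
Take the OSNI uncertainty $\dot x_\sigma=-x_\sigma+y$ with output $x_\sigma$
and storage function $\frac12\|x_\sigma\|^2$. The function that is required
there to be positive definite is
$W=\|z\|^2+\frac12(\|y\|^2+\|\xi_3\|^2+\|x_\sigma-y\|^2)$, so all the stated
hypotheses hold. However, $\|z\|$ is constant under every input, and asymptotic
stability fails. This does not affect Theorem~\ref{thm:main}.
\end{remark}

\section{Systems with Nonlinear or Singular Internal Dynamics}\label{sec:ext}

The proof above never solves for an equilibrium of the internal dynamics, so it
also applies when there is none. Replace \eqref{eq:internal} by
\begin{equation}\label{eq:q}
\dot z=q(z,y),
\end{equation}
with $q$ of class $C^1$. We first record the general form of
\eqref{eq:identity}. The resulting control law is the gradient feedback of
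\cite{SPV} with $\lambda=1$.

\begin{lemma}\label{lem:U}
Let $U(z,y)$ be a positive definite $C^1$ function with
$\frac{\partial U}{\partial z}q\le0$ everywhere. Then the law
\[
u=v-\left(\frac{\partial U}{\partial y}\right)^T-\col{0}{\xi_3}
\]
makes the system \eqref{eq:q}, \eqref{eq:external} nonlinear OSNI with the
positive definite storage function $V=U+\frac12\|\xi_3\|^2$.
\end{lemma}

\begin{proof}
We have
\[
\dot V=\frac{\partial U}{\partial z}q
+\dot y^T\left(\left(\frac{\partial U}{\partial y}\right)^T+\col{0}{u_2}\right)
\le\dot y^T(v-\dot y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nonlinear}
Suppose that $q(z,0)=0$ exactly when $z=0$, and that a constant matrix
$P=P^T>0$ satisfies
\begin{equation}\label{eq:nonexpansive}
P\frac{\partial q}{\partial z}
+\left(\frac{\partial q}{\partial z}\right)^TP\le0
\quad\text{for all }(z,y).
\end{equation}
Then the system \eqref{eq:q}, \eqref{eq:external} is state feedback equivalent
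to a nonlinear OSNI system with a positive definite storage function.
\end{theorem}

\begin{proof}
The function $U=\frac12(q^TPq+\|y\|^2)$ is positive definite, and
$\frac{\partial U}{\partial z}q=q^TP\frac{\partial q}{\partial z}q\le0$. Apply
Lemma~\ref{lem:U}.
\end{proof}

Condition \eqref{eq:nonexpansive} is the nonstrict Krasovskii--Demidovich
condition, which is also the kind of condition used in \cite{KKS19}. We now
return to \eqref{eq:plant} and drop the assumption $\det A_{11}\ne0$.

\begin{theorem}\label{thm:singular}
For arbitrary $A_{11}$, the system \eqref{eq:plant} is state feedback
equivalent to a nonlinear NI (OSNI) system with a positive definite storage
function if and only if $A_{11}$ is Lyapunov stable and
$\varphi(y)\in\im A_{11}$ for all $y$ in some neighbourhood of zero.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\im A_{11})^\perp$, so that
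$\Pi\dot z=\Pi\varphi(y)$.

\textbf{Sufficiency.} Choose $r>0$ such that $\Pi\varphi(y)=0$ for
$\|y\|\le r$. With $P$ and $w$ as in \eqref{eq:V}, put
\[
U_0=\tfrac12\big(w^TPw+\|y\|^2+\|\Pi z\|^2\big).
\]
If $U_0=0$, then $y=0$ and $z\in\ker A_{11}\cap\im A_{11}$. This intersection
is trivial because a zero eigenvalue of $A_{11}$ is semisimple. Hence $U_0$ is
positive definite. Also,
\[
\frac{\partial U_0}{\partial z}w=w^TPA_{11}w+z^T\Pi\varphi(y)\le0
\quad\text{for }\|y\|\le r.
\]
Take a smooth nondecreasing function $\rho$ with $\rho(s)=s$ near $s=0$ and
$\rho'(s)=0$ for $s\ge r^2/2$. Then $U=\rho(U_0)$ is positive definite. Since
$\rho'(U_0)=0$ whenever $\|y\|>r$, we have $\frac{\partial U}{\partial z}w\le0$
everywhere. Apply Lemma~\ref{lem:U} with $q=w$.

\textbf{Necessity.} The necessity proof of Theorem~\ref{thm:main} did not use
$\det A_{11}\ne0$, so $A_{11}$ is Lyapunov stable. Now apply $u=0$ from the
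initial state $z=0$, $y=\bar y$, $\xi_3=0$. The output stays constant, so the
storage function $V$ does not increase. For all small $\bar y$, we have
$\|x(0)\|<1$ and $V(x(0))<\min_{\|x\|=1}V(x)$, and the solution therefore stays
in the unit ball. Since $\Pi z(t)=t\,\Pi\varphi(\bar y)$, it follows that
$\Pi\varphi(\bar y)=0$.
\end{proof}

\begin{remark}
The storage functions in Theorems~\ref{thm:nonlinear} and~\ref{thm:singular}
need not be radially unbounded, and Definition~\ref{def:equiv} does not ask for
this. The general model in \cite{SPV} is taken to be smooth and globally
Lipschitz. The law \eqref{eq:feedback} is smooth when $\varphi$ is, but, like
the laws in \cite{SPV}, it need not be globally Lipschitz. If this is wanted as
well, one can use $U=\rho(U_0)$ from the last proof, where $\Pi=0$ for
nonsingular $A_{11}$. On a sublevel set of $U_0$ the vectors $y$, $A_{11}z$ and
$\Pi z$ are bounded, and hence so is $z$. Thus $\partial U/\partial y$ has
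compact support in $(z,y)$, and the closed-loop system is smooth and globally
Lipschitz whenever $\varphi$ is.
\end{remark}

\section{Example}\label{sec:example}

Let all variables be scalar, and consider \eqref{eq:external} together with
\[
\dot z=w,\qquad w=-g(z)+\xi_1^2\xi_2,
\]
where $g$ is of class $C^1$, is nondecreasing, and vanishes exactly at zero.
The case $g(z)=z$ is the example of \cite{SPV}. With $P=1$, the construction
gives $V=\frac12(w^2+\xi_1^2+\xi_2^2+\xi_3^2)$, whose open-loop derivative is
\[
\dot V=-g'(z)w^2+\dot\xi_1\,(2\xi_1\xi_2w+\xi_1)
+\dot\xi_2\,(\xi_1^2w+\xi_2+u_2).
\]
Setting the two expressions in parentheses equal to $v_1-\dot\xi_1$ and
$v_2-\dot\xi_2$ yields
\[
u_1=v_1-2\xi_1\xi_2w-\xi_1,\qquad u_2=v_2-\xi_1^2w-\xi_2-\xi_3,
\]
and $\dot V\le v^T\dot y-\|\dot y\|^2$.

The same formulas hold for $g(z)=z^3$ and $g(z)=\tanh z$. In the first case, the
equilibrium $z=(\xi_1^2\xi_2)^{1/3}$ of the internal dynamics is not a
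differentiable function of $y$. In the second, there is no equilibrium when
$|\xi_1^2\xi_2|\ge1$. In neither case can $z$ be centred at its equilibrium by
a global $C^1$ change of coordinates.

\section{Conclusion}\label{sec:conclusion}

For the normal form \eqref{eq:plant} with nonsingular $A_{11}$, the sufficiency
part of the state feedback equivalence theorem of \cite{SPV} follows from one
open-loop identity for a Krasovskii-type storage function. The same calculation
gives a sufficient condition for nonlinear internal dynamics
(Theorem~\ref{thm:nonlinear}). With one more quadratic term and a cutoff, it
also gives the exact criterion for singular $A_{11}$
(Theorem~\ref{thm:singular}).

\end{document}
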